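# ON THE LOCAL CONVEXITY HYPOTHESIS IN TAGAWA'S MULTIPLIER RULE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

The aim of this paper is to find how far the convexity hypothesis can be relaxed in Tagawa's necessary conditions for the problem

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad x\in A,\quad g(x)\in B .$$

Here $X$ and $Y$ are real Banach spaces, $A\subset X$, $f:X\to\mathbb R$, $g:X\to Y$, and $B\subset Y$ is a closed convex cone with non-empty interior. Tagawa [14, Theorem 3.3] proved that an optimal solution $\bar x$ admits $\eta\ge0$ and $\bar y^*\in Y^*$, not both zero, such that

$$\bar y^*\le 0\ \text{on } B,\qquad \bar y^*(g(\bar x))=0,\qquad \eta f_{\bar x}(z)+\bar y^*(g_{\bar x}(z))\ge0\quad\text{for all } z\in P(A,\bar x). \tag{1.1}$$

His cone $P(A,\bar x)$ may be larger than the closed convex hull of the tangent cone $LC(A,\bar x)$. His hypotheses are:

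- (a) $A$ is locally convex at $\bar x$, or locally relatively convex there with respect to $g^{-1}(B)$.
- (b) $f$ and $g$ have continuous Neustadt differentials $f_{\bar x}$ and $g_{\bar x}$, the first convex and the second $B$-convex.

The second alternative in (a) implies the first when $g(\bar x)$ is interior to $B$. As a condition on $A$ alone, (a) therefore means local convexity.

Call $A$ *exact* if (b) by itself gives (1.1), for every problem and at every point of $A$. A closed connected locally convex set is convex by the Tietze–Nakajima theorem (see [9]). Hence the only closed connected sets that Tagawa's theorem shows to be exact are the convex ones. We ask how many others there are.

Section 2 characterizes exactness by the equality $LC=P$. In Section 3 we show that exactness imposes no topological restriction on closed subsets of a separable Banach space. Every such set is carried onto an exact set by a homeomorphism of the space which is close to the identity and arbitrarily near to being bi-Lipschitz (Theorem 3.1). The image has at most countably many cusps, and at every other point its tangent cone is the whole space.

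Theorem 3.2 and Section 4 locate the regularity at which convexity becomes necessary. For closed, connected, finite-dimensional submanifolds without boundary, the answer depends on $X$ as follows.

| The space $X$ | Non-convex exact submanifolds exist in the class | Every exact submanifold is affine in the class |
|---|---|---|
| $2\le\dim X<\infty$ | bi-Hölder for all exponents $\alpha<1$ | Lipschitz |
| $\dim X=\infty$, with the Radon–Nikodým property | $C^{1,\alpha}$ for all $\alpha<1$ | $C^{1,1}$ |
| without the Radon–Nikodým property | $C^{1,1}$ | $C^2$ |

In particular, $X$ has the Radon–Nikodým property if and only if every such exact curve of class $C^{1,1}$ is a straight line. Section 5 gives examples.

Multiplier rules on a convex subset of $LC$ are due to Neustadt [11] and to Nagahisa and Sakawa [10]. The idea of testing a constraint set against all objectives is that of Gould and Tolle [7]. In $\mathbb R^n$ it is classical that the points with $LC\ne\mathbb R^n$ have $\sigma$-finite $(n-1)$-dimensional measure [12, Chapter IX].

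We know of two constructions close to Theorem 3.1. Borwein, Girgensohn and Wang [3] give Lipschitz functions having proximal subgradients at only countably many points. Absence of normals is much weaker than $LC=X$, which cannot hold at a boundary point of a Lipschitz epigraph. Shaw and Vellis [13] give Hölder curves with many tangents at almost every point. Exactness requires control at every point, including the exceptional ones.

## 2. Notations and preliminaries.

The Neustadt differential $g_{\bar x}(z)$ is the limit of $(g(\bar x+tw)-g(\bar x))/t$ as $t\to0+$ and $w\to z$. A map $h$ is $B$-convex if $h(\alpha z+\beta z')-\alpha h(z)-\beta h(z')\in B$ whenever $\alpha,\beta\ge0$ and $\alpha+\beta=1$.

**DEFINITION 2.1** (see [14]). Let $x\in A$. The cone $LC(A,x)$ consists of all limits of sequences $\lambda_k(x_k-x)$ with $\lambda_k>0$, $x_k\in A$ and $x_k\to x$. The cone $P(A,x)$ is the intersection, over all neighborhoods $N$ of $x$, of the closed convex cones generated by $(A\cap N)-x$.

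Both cones are closed, and $LC\subset P$. A continuous linear functional with a local minimum on $A$ at $x$ is non-negative on $P(A,x)$.

For a unit vector $v$ we fix $v^*\in X^*$ with $\|v^*\|=v^*(v)=1$, and put

$$\pi z=z-v^*(z)v,\qquad C(v,\varepsilon)=\{z:\ \|\pi z\|<\varepsilon v^*(z)\}.$$

Then $\|\pi\|\le2$, the cone $C(v,\varepsilon)$ is open and convex, and

$$\bigl\|z-\|z\|v\bigr\|\le2\varepsilon\|z\|\qquad\text{for } z\in C(v,\varepsilon). \tag{2.1}$$

**DEFINITION 2.2.** The set $A$ is *exact at* $\bar x\in A$ if multipliers as in (1.1) exist for every problem (P) which satisfies (b) and has $\bar x$ as an optimal solution. It is *exact* if it is exact at each of its points.

**PROPOSITION 2.1.** *The set $A$ is exact at $\bar x$ if and only if $LC(A,\bar x)=P(A,\bar x)$.*

PROOF. The "if" part is the usual argument of [10], [11], [14]. Suppose that $z\in P=LC$ satisfies $f_{\bar x}(z)<0$ and $g(\bar x)+g_{\bar x}(z)\in\operatorname{int}B$. Choose $x_k\in A$ and $t_k\to0+$ with $(x_k-\bar x)/t_k\to z$. For large $k$ we have $f(x_k)<f(\bar x)$ and

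$$g(x_k)=(1-t_k)g(\bar x)+t_k\bigl(g(\bar x)+g_{\bar x}(z)+o(1)\bigr)\in B,$$

contrary to optimality. Hence the convex set

$$\{(g(\bar x)+g_{\bar x}(z)-b,\ f_{\bar x}(z)+s):\ z\in P,\ b\in B,\ s\ge0\}$$

misses the open convex cone $\operatorname{int}B\times(-\infty,0)$. Some non-zero $(\bar y^*,\eta)$ is non-negative on the set and non-positive on the cone. Taking $z=0$ gives $\bar y^*(g(\bar x))=0$, and (1.1) follows.

Conversely, let $v\in P\setminus LC$ be a unit vector. By (2.1), there is $\varepsilon>0$ such that no $x\in A$ with $\|x-\bar x\|\le\varepsilon$ has $x-\bar x\in C(v,\varepsilon)$. Then $\bar x$ is optimal for

$$f(x)=\|\pi(x-\bar x)\|-\varepsilon v^*(x-\bar x),\qquad g(x)=\|x-\bar x\|-\varepsilon,\qquad B=(-\infty,0].$$

These data satisfy (b). Condition (1.1) would force $\bar y^*=0$, $\eta>0$ and $f_{\bar x}(v)\ge0$, whereas $f_{\bar x}(v)=-\varepsilon$. ∎

It follows that a set which is exact in a closed subspace of $X$ is exact in $X$.

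**DEFINITION 2.3.** A point $x\in A$ is *full* if $LC(A,x)=X$. It is a *cusp* if it is isolated, or if $(y-x)/\|y-x\|$ converges in norm as $y\to x$ in $A\setminus\{x\}$.

**LEMMA 2.1.** *A set is exact at its full points and at its cusps.*

PROOF. Full points and isolated points are immediate. At any other cusp let $v$ be the limit direction. Then $P\subset\overline{C(v,\varepsilon)}$ for every $\varepsilon>0$, so $P\subset[0,\infty)v\subset LC$. ∎

**DEFINITION 2.4.** A *gauge* is a non-increasing function $\theta$ on $(0,\infty)$ with $\inf\theta>1$, such that $\theta(d)\to\infty$ and $d\theta(d)\to0$ as $d\to0$. A *$\theta$-homeomorphism* is a bijection $F$ of $X$ satisfying

$$d/\theta(d)\le\|F(x)-F(y)\|\le d\,\theta(d),\qquad d=\|x-y\|>0. \tag{2.2}$$

For $\theta(d)=2+\log^+(1/d)$, both $F$ and $F^{-1}$ are locally Hölder of every exponent less than one.

**DEFINITION 2.5.** A *submanifold* of dimension $n$, where $1\le n<\infty$, is a non-empty subset of $X$ in which each point has a relatively open neighborhood parametrized by a homeomorphism $\gamma$ from an open ball of $\mathbb R^n$. Thus boundaries are excluded. It is *Lipschitz* if the charts $\gamma$ can be chosen bi-Lipschitz. It is of class $C^{1,\alpha}$ or $C^2$ if they can be chosen in that class with injective derivative.

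In all these cases, $LC$ at $\gamma(\xi)$ is the $n$-dimensional range of $D\gamma(\xi)$ whenever this derivative exists.

## 3. Exact sets of arbitrary topological type.

The construction is an infinite composition of small homeomorphisms, each of which draws out thin spikes in one direction. Given $v$ and $\varepsilon$, we say that $y$ *shades* $x$ if $y-x\in C(v,\varepsilon)$ and $\|y-x\|<\varepsilon$.

**LEMMA 3.1.** *Let $X$ be separable, let $A,E\subset X$ be closed, and let $r\ge0$ be a $1$-Lipschitz function vanishing exactly on $E$. Let $\theta$ be a gauge, $v$ a unit vector, and $0<\varepsilon\le1/2$. Then there are a $\theta$-homeomorphism $h$ and a countable set $S\subset A\setminus E$, with $S\cup E$ closed, such that:*

1. *$\|h(x)-x\|\le r(x)$ for all $x$;*
2. *every point of $h(S)$ is a cusp of $h(A)$;*
3. *every point of $h(A\setminus(S\cup E))$ is shaded by a point of $h(A)$.*

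PROOF. Put $\psi(s)=s+\sum_k\min(s,s_k)$, where $0<s_{k+1}\le s_k/2$. This function is continuous, increasing and subadditive, and

$$k+1\le\psi(s)/s\le k+3\qquad\text{for } s_{k+1}<s\le s_k .$$

If the $s_k$ decrease fast enough, then

$$\psi(s)\le\sqrt s,\qquad 6\psi(s)/s\le\theta(6\sqrt s)\qquad\text{for } 0<s\le s_1. \tag{3.1}$$

Choose $0<\delta<\varepsilon/2$ so small that $1+\delta/s_1\le\inf\theta$ and

$$\psi(s)\ge40s/\varepsilon^2\qquad\text{for } s\le\delta. \tag{3.2}$$

Replacing $r$ by $\min(r,\delta)$, we may assume $r\le\delta$. Write $C=C(v,\varepsilon)$.

*The spikes.* Let $V$ be the set of $x\in A\setminus E$ for which no $y\in A$ satisfies both $y-x\in C$ and $\|y-x\|<\varepsilon/2$. Let $S$ be a maximal subset of $V$ whose distinct points satisfy

$$\|p-p'\|\ge\frac{\varepsilon}{40}\min(r(p),r(p')). \tag{3.3}$$

Near any point outside $E$, the points of $S$ are uniformly separated. Thus $S\cup E$ is closed, and $S$ is countable by separability. Put

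$$\rho(z)=\tfrac12|v^*(z)|+\psi(\|\pi z\|),\qquad N_p=\{x:\rho(x-p)<r(p)/10\}\quad(p\in S).$$

Since $\rho(z)\ge\|z\|/2$, and by (3.2), every $x\in N_p$ satisfies

$$\|x-p\|<r(p)/5,\qquad\|\pi(x-p)\|\le\varepsilon^2r(p)/400. \tag{3.4}$$

The sets $N_p$ are disjoint. Indeed, suppose that $N_p$ meets $N_{p'}$, where $p\ne p'$ and $r(p')\le r(p)$. Then $\|p-p'\|<2r(p)/5<\varepsilon/2$, so $r(p')>3r(p)/5$. As $p,p'\in V$, neither $p-p'$ nor $p'-p$ lies in $C$. Therefore

$$\|p-p'\|\le(2/\varepsilon)\|\pi(p-p')\|\le\varepsilon r(p)/100,$$

contrary to (3.3).

Define

$$\phi(x)=\sup_{p\in S}\bigl(r(p)/10-\rho(x-p)\bigr)_+,\qquad h(x)=x+\phi(x)v,$$

with $\phi=0$ if $S$ is empty. By (3.4) we have $r(x)\ge4r(p)/5$ on $N_p$, which gives assertion 1.

*The distortion.* Subadditivity gives $|\phi(x)-\phi(y)|\le\rho(x-y)$. In particular, $\phi$ is $\frac12$-Lipschitz on each line parallel to $v$, so $h$ maps each such line bijectively onto itself.

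For $x\ne y$ put

$$d=\|x-y\|,\quad d'=\|h(x)-h(y)\|,\quad m=\min(d,d'),\quad\Delta=|\phi(x)-\phi(y)|.$$

The vectors $x-y$ and $h(x)-h(y)$ differ by $\pm\Delta v$. Hence $\|\pi(x-y)\|\le2m$ and $|v^*(x-y)|\le m+\Delta$. It follows that $\Delta\le(m+\Delta)/2+2\psi(m)$, and so

$$\max(d,d')\le m+\Delta\le m+\min(\delta,5\psi(m)).$$

If $m\le s_1$, then (3.1) gives $d\le6\sqrt m$ and $\max(d,d')/m\le\theta(6\sqrt m)\le\theta(d)$. If $m>s_1$, this ratio is at most $1+\delta/s_1\le\theta(d)$. Thus $h$ is a $\theta$-homeomorphism.

*Cusps and shading.* Let $x\in A\setminus(S\cup E)$. There are three cases.

Suppose first that $x\in N_p$. Put $s=\|\pi(x-p)\|$, $t=v^*(x-p)$ and

$$z=h(p)-h(x)=p-x+\rho(x-p)v.$$

Then $\|z\|<\varepsilon$, $\|\pi z\|=s$ and $v^*(z)=\psi(s)+|t|/2-t$. Since $p\in V$, we have $t\le s/\varepsilon\le\psi(s)$. If $s=0$, then $t<0$ and $z$ is a positive multiple of $v$. If $s>0$, then $v^*(z)\ge\psi(s)/2$, so

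$$\|\pi z\|/v^*(z)\le2s/\psi(s)<\varepsilon .$$

Thus $h(p)$ shades $h(x)$. Moreover, this quotient tends to zero as $x\to p$. Since $N_p$ is a neighborhood of $p$ and $h$ is a homeomorphism, (2.1) proves assertion 2.

Suppose next that $\phi(x)=0$ and $x\in V$. By maximality, some $p\in S$ satisfies $\|x-p\|<\varepsilon r(p)/40$. The vector $z=h(p)-x=p-x+r(p)v/10$ has

$$\|\pi z\|<\varepsilon r(p)/20,\qquad v^*(z)>r(p)/20,\qquad\|z\|<\varepsilon.$$

Hence $h(p)$ shades $h(x)=x$.

Suppose finally that $\phi(x)=0$ and $x\notin V$. Some $y\in A$ has $y-x\in C$ and $\|y-x\|<\varepsilon/2$. Then $h(y)-h(x)=y-x+\phi(y)v$ lies in $C$ and has norm less than $\varepsilon$. This proves assertion 3. ∎

**THEOREM 3.1.** *Let $A$ be a closed subset of a separable Banach space $X$, let $\theta$ be a gauge, and let $\delta>0$. There is a $\theta$-homeomorphism $F$, with $\|F(x)-x\|\le\delta$ for all $x$, such that $F(A)$ consists of full points and at most countably many cusps. In particular, $F(A)$ is exact.*

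*If $\dim X\ge2$, then $F(A)$ is locally convex only at its interior points and its isolated points.*

PROOF. We use the following regularization. Suppose that $\sigma\ge0$ vanishes on a closed set $E$ and is locally bounded away from zero outside $E$. Then

$$\hat\sigma(x)=\inf_y\,\bigl(\sigma(y)+\|x-y\|\bigr)$$

is $1$-Lipschitz, does not exceed $\sigma$, and vanishes exactly on $E$.

Let $(v_k)$ be dense in the unit sphere, with each value repeated infinitely often, and let $\varepsilon_k=1/(k+1)$. We construct homeomorphisms $F_k$, increasing closed countable sets $E_k\subset F_k(A)$, and continuous functions $\tau_k\ge0$ vanishing exactly on $E_k$. The map $F_k$ will satisfy (2.2) with $\theta^{1-2^{-k}}$ in place of $\theta$, and $F_kF_j^{-1}$ will fix $E_j$ pointwise for $j\le k$. Start with $F_0=\mathrm{id}$, $E_0=\emptyset$ and $\tau_0=\delta$.

At step $k\ge1$, let $r$ be the regularization of

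$$2^{-k}\min_{j<k}\ \tau_j\circ F_j\circ F_{k-1}^{-1},$$

a continuous function vanishing exactly on $E_{k-1}$. Put

$$\theta_k(s)=\inf\{\theta(d)^{2^{-k}}:\ d/\theta(d)\le s\}.$$

This is a gauge, since $\theta_k\le\theta$ and $d/\theta(d)$ is positive and increasing. Apply Lemma 3.1 to $F_{k-1}(A)$, $E_{k-1}$, $r$, $\theta_k$, $v_k$ and $\varepsilon_k$. With the resulting $h$ and $S$, put

$$F_k=h\circ F_{k-1},\qquad E_k=h(E_{k-1}\cup S)=E_{k-1}\cup h(S).$$

If $\|x-y\|=d$, then $\|F_{k-1}(x)-F_{k-1}(y)\|\ge d/\theta(d)$. So $h$ changes this distance by a factor of at most $\theta(d)^{2^{-k}}$, as required.

For $x\in F_k(A)\setminus E_k$, let $l(x)$ be the supremum of $\|y-x\|$ over the points $y\in F_k(A)$ which shade $x$ with respect to $(v_k,\varepsilon_k)$. Put $l=0$ on $E_k$ and $l=1$ outside $F_k(A)$. Shading is an open condition, so $l$ is locally bounded away from zero outside $E_k$. Define

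$$\tau_k=\varepsilon_k\hat\sigma_k,\qquad\sigma_k=\min\bigl(l,\operatorname{dist}(\cdot,E_k)^2\bigr),$$

where the distance to the empty set is infinite. This finishes the step.

For $j<k$ we have $\|F_k(x)-F_{k-1}(x)\|\le2^{-k}\tau_j(F_j(x))$. Hence $F_k$ converges uniformly to a map $F$ with

$$\|F(x)-F_j(x)\|\le\tau_j(F_j(x))\qquad(j\ge0). \tag{3.5}$$

The map $F$ satisfies (2.2), so it is injective and has closed range. Its range is dense, because $F$ is a uniform limit of surjections. Thus $F$ is a $\theta$-homeomorphism within $\delta$ of the identity.

Put $G_k=F\circ F_k^{-1}$. A point $p\in E_k\setminus E_{k-1}$ is a cusp of $F_k(A)$, and (3.5) gives $\|G_k(x)-x\|\le\|x-p\|^2$. Therefore $p$ is also a cusp of $F(A)$.

Now let $a\in F(A)\setminus\bigcup_kE_k$. For each $k$, the point $x=G_k^{-1}(a)$ lies in $F_k(A)\setminus E_k$. Choose $y\in F_k(A)$ shading $x$, with $t=\|y-x\|\ge l(x)/2$. Then $\tau_k(x)\le2\varepsilon_kt$. Since $\tau_k$ is $\varepsilon_k$-Lipschitz, also $\tau_k(y)\le3\varepsilon_kt$. By (2.1) and (3.5),

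$$\|G_k(y)-a-tv_k\|\le7\varepsilon_kt,\qquad0<t<\varepsilon_k.$$

Each $v_k$ recurs infinitely often, so it belongs to the closed cone $LC(F(A),a)$. Hence $a$ is full, and Lemma 2.1 shows that $F(A)$ is exact.

For the last assertion, let $a\in F(A)$ be neither interior nor isolated. Suppose that the intersection $D$ of $F(A)$ with some closed ball about $a$ is convex. The support points of a closed convex set are dense in its boundary [2], so $D$ has a support point $p$ inside the open ball. This point is not full, and so it is a cusp. Since $D-p\subset LC(F(A),p)$, the set $D$ is a non-degenerate segment. At its inner points near $p$ the tangent cone is a line. When $\dim X\ge2$, these points are neither cusps nor full, a contradiction. ∎

The gauge may tend to infinity as slowly as we please. The next theorem, applied to the image of a sphere in $\mathbb R^N$ with $N\ge2$, shows that it cannot be replaced by a constant.

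**THEOREM 3.2.** *If $\dim X<\infty$, every closed, connected, exact Lipschitz submanifold $A$ of $X$ is an affine subspace.*

PROOF. Use a Euclidean norm, and let $n=\dim A$. We first observe:

(∗) *If $P(A,x)$ is an $n$-dimensional linear subspace $T$, then $A$ coincides with $x+T$ near $x$.*

Indeed, the closed convex cones generated by $(A\cap N)-x$ all contain $T$, and decrease to $T$. If none equalled $T$, each would contain a unit vector orthogonal to $T$. By compactness, so would their intersection. Hence $A\subset x+T$ near $x$, and invariance of domain gives (∗).

By Rademacher's theorem and exactness, (∗) applies at some point. Let $L$ be the resulting affine subspace and $T$ its direction. Let $U$ be the set of points of $L$ near which $A$ coincides with $L$. It is non-empty and open in $L$.

Suppose $U\ne L$. Then some open ball $D$ of $L$ lies in $U$ and has a boundary point $x\notin U$. We have $x\in A$, and the inward unit normal $\nu$ of $D$ at $x$ lies in $LC(A,x)$. Let $\gamma$ be a chart with $\gamma(0)=x$ and bi-Lipschitz constant $\Lambda$.

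We claim that $LC(A,x)\subset T$. Otherwise take a unit vector $z\in LC(A,x)\setminus T$, and put $\kappa=1/(8\Lambda^2)$. Since $LC=P$ is convex, it contains $\nu+\kappa z$. So for arbitrarily small $t>0$ there is $y\in A\setminus L$ with $\|y-x-t\nu\|\le2\kappa t$.

The chart provides a path in $A$ from $x+t\nu$ to $y$ of length at most $2\Lambda^2\kappa t=t/4$. Any point of this path which lies in $L$ lies in $D\subset U$. The set of times at which the path is in $L$ is therefore open, closed and non-empty. This forces $y\in L$, and the claim follows.

By the Arzelà–Ascoli theorem, the maps $\xi\mapsto(\gamma(t\xi)-x)/t$ converge, along a sequence $t\to0$, to a bi-Lipschitz map of $\mathbb R^n$ into $LC(A,x)\subset T$. Its range is closed, and is open in $T$ by invariance of domain. Thus $P(A,x)=LC(A,x)=T$, and (∗) gives $x\in U$, a contradiction.

Hence $U=L$. Then $L$ is open and closed in $A$, so $A=L$. ∎

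## 4. Smooth exact manifolds in an infinite-dimensional space.

Section 3 obtained $LC=P$ mainly by enlarging $LC$. In infinite dimensions the compactness behind (∗) is lost, and we can instead shrink $P$ to the tangent space. The tool is a lacunary series of Weierstrass type.

**THEOREM 4.1.** *Let $X$ be separable and infinite-dimensional, let $\theta$ be a gauge, and let $0<\delta<1$. There is a $C^1$ diffeomorphism $F=\mathrm{id}+\Phi$ of $X$ with*

$$\|\Phi(x)\|\le\delta,\qquad\|D\Phi(x)\|\le\delta,\qquad\|D\Phi(x)-D\Phi(y)\|\le d\,\theta(d)\quad(d=\|x-y\|>0)$$

*such that, for every finite-dimensional $C^2$ submanifold $M$, the image $F(M)$ is exact and contains no segment.*

PROOF. By Mazur's theorem, $X$ contains a normalized basic sequence $(e_k)$. Extend its coefficient functionals to a bounded sequence $(e_k^*)$ in $X^*$. Let $(u_k)$ be a sequence in the unit ball of $X^*$ which separates points, with each value repeated infinitely often. Put

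$$\Phi(x)=\sum_{k\ge1}\frac{k}{\nu_k^2}\Bigl[\cos(\nu_ku_k(x))\,e_{2k-1}+\sin(\nu_ku_k(x))\,e_{2k}\Bigr].$$

The derivative of the $k$-th term has norm at most $2k/\nu_k$ and Lipschitz constant at most $2k$. Since $\theta(d)\to\infty$ as $d\to0$, we can take $\nu_k\ge1$ so large that

$$2k/\nu_k\le2^{-k}\delta,\qquad\min(2kd,\,4k/\nu_k)\le2^{-k}d\,\theta(d)\quad\text{for all } d>0.$$

The stated estimates follow, and $F$ is a diffeomorphism because $\delta<1$.

Let $\Gamma\subset X^*$ be the linear space of functionals vanishing on all but finitely many $e_k$. The closed spans of the tails of a basic sequence intersect in $\{0\}$, so $\Gamma$ separates points. Consequently, every linear form on a finite-dimensional subspace of $X$ extends to a member of $\Gamma$.

Let $\gamma$ be a $C^2$ chart of $M$ with $\gamma(0)=a$. Let $T$ be the range of $D(F\circ\gamma)(0)$, so that $T=LC(F(M),F(a))$. For $\ell\in\Gamma$, the function $\ell\circ F\circ\gamma$ is of class $C^2$. Denote its Hessian form at $0$ by $Q(\ell)$. The functionals

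$$\ell_k=-\frac1k\Bigl[\cos(\nu_ku_k(a))\,e_{2k-1}^*+\sin(\nu_ku_k(a))\,e_{2k}^*\Bigr]\in\Gamma$$

tend to zero in norm and satisfy

$$\ell_k(F(y))=\ell_k(y)-\nu_k^{-2}\cos(\nu_ku_k(y-a)).$$

Hence

$$Q(\ell_k)(\xi)=u_k(D\gamma(0)\xi)^2+O(1/k)\,|\xi|^2.$$

Finitely many values of $(u_k)$ separate the points of the range of $D\gamma(0)$. Add up one $\ell_k$ for each of these values, and let the indices tend to infinity. We obtain $m_j\in\Gamma$ with

$$\|m_j\|\to0,\qquad Q(m_j)\to Q_0,\qquad Q_0\text{ positive definite}. \tag{4.1}$$

Fix members of $\Gamma$ dual to a basis of $T$. Subtracting from $m_j$ a combination of these, with coefficients tending to zero, we may assume that $m_j$ vanishes on $T$. This preserves (4.1).

Let $z\notin T$. Choose $\ell\in\Gamma$ vanishing on $T$ with $\ell(z)=-1$. Then choose $c>0$ such that $Q(\ell)+cQ_0$ is positive definite. For large $j$, the functional $\ell+cm_j$ has a strict local minimum on $F(M)$ at $F(a)$, and is negative at $z$. Thus $z\notin P(F(M),F(a))$, and $P=T=LC$.

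Finally, a strict local minimizer of a linear functional is not the midpoint of a segment in the set. As $a$ was arbitrary, $F(M)$ contains no segment. ∎

We use two standard facts about the Radon–Nikodým property; see [1, Chapters 5 and 6] and [6, Chapter III].

- If $X$ has the property, then Lipschitz maps from open subsets of $\mathbb R^n$ into $X$ are Fréchet differentiable almost everywhere.
- The space $X$ has the property if and only if every bounded operator $U:L^1[0,1]\to X$ is *representable*, that is, $U\varphi=\int\varphi(t)y(t)\,dt$ for some bounded strongly measurable $y$.

**THEOREM 4.2.** *Let $A$ be a closed, connected, exact, finite-dimensional submanifold of $X$. Assume either that $A$ is of class $C^2$, or that $A$ is of class $C^{1,1}$ and $X$ has the Radon–Nikodým property. Then $A$ is an affine subspace.*

PROOF. Let $\gamma$ be a chart on a small ball about $0$. In either case $D^2\gamma$ exists almost everywhere, and is bounded and symmetric. Where it exists,

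$$D^2\gamma(\xi)(\zeta,\zeta)=\lim_{t\to0}\frac{\gamma(\xi+t\zeta)+\gamma(\xi-t\zeta)-2\gamma(\xi)}{t^2}\in P(A,\gamma(\xi)).$$

By exactness, this cone is the range of $D\gamma(\xi)$. Polarization gives

$$\partial_i\partial_j\gamma=\sum_kc_{ij}^k\,\partial_k\gamma\qquad\text{almost everywhere}.$$

The coefficients are bounded, since $D\gamma$ is uniformly injective on a small ball.

Let $\ell\in X^*$ vanish on the range $T$ of $D\gamma(0)$, and put $w=\nabla(\ell\circ\gamma)$. Then $w$ is Lipschitz, $w(0)=0$, and $|Dw|\le c|w|$ almost everywhere for some constant $c$. Hence $\log(|w|^2+\varepsilon)$ is $2c$-Lipschitz for every $\varepsilon>0$. Letting $\varepsilon\to0$ gives $w=0$.

By the Hahn–Banach theorem, $\gamma$ takes its values in $\gamma(0)+T$. Thus $A$ coincides near each point with an affine subspace. Connectedness makes this subspace independent of the point, and $A$ is open and closed in it. ∎

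The Radon–Nikodým property is exactly what the $C^{1,1}$ case requires. The proof starts from the familiar observation that a non-representable operator has a coordinatewise density lying outside the space.

**THEOREM 4.3.** *If $X$ fails the Radon–Nikodým property, it contains a closed, connected, exact $C^{1,1}$ submanifold of dimension one which is not a straight line.*

PROOF. Choose $e\in X$ and $e^*\in X^*$ with $e^*(e)=1$. The hyperplane $\ker e^*$ also fails the property, so there is a non-representable operator $U:L^1[0,1]\to\ker e^*$. Let $Z$ be the closure of its range. Since $Z$ is separable, there are $z_j^*\in Z^*$ with $\|z\|=\sup_j|z_j^*(z)|$ on $Z$.

Define $J:Z\to\mathbb R^{\mathbb N}$ by $Jz=(z_j^*(z))_j$. It is continuous and injective. By the Lusin–Souslin theorem [8, §15.A], its range is Borel and its inverse is a Borel map. Choose Borel functions $w_j$, bounded by $\|U\|$, such that

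$$z_j^*(U\varphi)=\int_0^1\varphi(t)w_j(t)\,dt,$$

and write $w=(w_j)_j$.

If $w(t)\in J(Z)$ almost everywhere, then $J^{-1}\circ w$ would represent $U$. Hence, by Lusin's theorem, there is a compact set $K\subset[0,1]$ of positive measure on which every $w_j$ is continuous and

$$w(t)\notin J(Z)\qquad(t\in K). \tag{4.2}$$

In particular, $w(t)\ne0$ on $K$.

For $t\in\mathbb R$ put

$$\gamma(t)=te+U\bigl(1_K\,(t-\cdot)_+\bigr),\qquad\text{so that}\qquad\gamma'(t)=e+U\bigl(1_{K\cap(-\infty,t]}\bigr).$$

The derivative is Lipschitz, and $e^*(\gamma(t))=t$. Thus $A=\gamma(\mathbb R)$ is a closed connected $C^{1,1}$ submanifold. If it were a line, $\gamma'$ would be constant. Every $w_j$ would then vanish almost everywhere on $K$, contrary to (4.2).

To prove exactness, fix $t$. By convexity of $s\mapsto(s-r)_+$,

$$\gamma(s)-\gamma(t)=(s-t)\gamma'(t)+U\varphi,$$

where $\varphi\ge0$ is supported in the part of $K$ between $s$ and $t$. Every $z\in P(A,\gamma(t))$ therefore has the form

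$$z=\lim_k\bigl(a_k\gamma'(t)+U\varphi_k\bigr),$$

with $\varphi_k\ge0$ supported in $K\cap[t-1/k,t+1/k]$. Applying $e^*$ shows that $a_k$ converges. Hence $U\varphi_k$ converges to some $y\in Z$, and it suffices to show that $y=0$.

This is clear if $t\notin K$. If $t\in K$, put $\mu_k=\int\varphi_k$. Continuity on $K$ gives, for each $j$,

$$z_j^*(U\varphi_k)=\mu_k\bigl(w_j(t)+o(1)\bigr).$$

Some $w_j(t)$ is non-zero, so $\mu_k$ has a finite limit $\mu$, and $Jy=\mu w(t)$. By (4.2), $\mu=0$ and $y=0$. Thus $P(A,\gamma(t))=\mathbb R\gamma'(t)=LC(A,\gamma(t))$. ∎

The table in Section 1 now follows. For its first two existence statements, apply Theorems 3.1 and 4.1 with the logarithmic gauge to a circle, working in a separable infinite-dimensional closed subspace if $X$ is not separable. These two examples are nowhere locally convex. The curve of Theorem 4.3 is non-convex, but it has straight pieces.

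## 5. Examples and a limitation.

**EXAMPLE 1.** Apply Theorem 3.1 with the logarithmic gauge to a circle in $\mathbb R^2$. The result is an exact Jordan curve of Hausdorff dimension one whose tangent cone is the whole plane outside a countable set $E$. Consider any problem (P) on this curve, with an optimal solution at which (b) holds. Either this solution belongs to the fixed set $E$, or it satisfies (1.1) for all $z\in\mathbb R^2$, as though the constraint $x\in A$ were absent.

The set $E$ cannot be finite. Daneš's drop theorem [5] states that if $A$ is closed, $a\in A$, and $D$ is a closed ball at positive distance from $A$, then some $x\in A\cap\operatorname{co}(\{a\}\cup D)$ satisfies

$$A\cap\operatorname{co}(\{x\}\cup D)=\{x\}.$$

Directions from $x$ to the interior of $D$ are not in $LC(A,x)$. Taking $D$ near a boundary point $a$ shows that the points which are not full are dense in the boundary of $A$.

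**EXAMPLE 2.** In complex $\ell_2$, regarded as a real Hilbert space, let

$$\gamma(t)=\Bigl(e^{it},\ \bigl(k\,4^{-k}e^{i2^kt}\bigr)_{k\ge1}\Bigr).$$

This is a simple closed curve of class $C^{1,\alpha}$ for every $\alpha<1$. For a fixed parameter $a$, the functional $\ell_k(z)=-k^{-1}\operatorname{Re}(e^{-i2^ka}z_k)$ has norm $1/k$, and

$$(\ell_k\circ\gamma)'(a)=0,\qquad(\ell_k\circ\gamma)''(a)=1.$$

This is (4.1). The rest of the proof of Theorem 4.1, with $\Gamma$ the finitely supported functionals, shows that the curve is exact and contains no segment. Each truncation to finitely many initial coordinates fails to be exact at every point, since its acceleration lies in $P$ and is not tangent.

**REMARK.** Tagawa's saddle point theorem [14, Theorem 3.7] also assumes that $A$ is pseudoconvex at $\bar x$, meaning that $A-\bar x\subset P(A,\bar x)$. Our non-convex examples cannot have this property everywhere: *a closed exact set which is pseudoconvex at every point is convex.* By Proposition 2.1, this is the known characterization of convexity by tangent cones (cf. [4]), and we recall a short proof.

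Suppose that $a,b\in A$ and that a point $c$ of $[a,b]$ lies outside $A$. Apply the drop theorem with a small ball $D$ about $c$. The resulting point $x$ lies on a segment $[a,c')$ with $c'\in D$, so $[x,b]$ meets $[c,c')\subset\operatorname{int}D$. Hence $b-x\notin LC(A,x)=P(A,x)$, and $A$ is not pseudoconvex at $x$.
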